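# Linear Information Bottleneck for Gaussian Variables under Arbitrary Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) for Gaussian variables is solved by noisy linear encoders built from the eigenmodes of the normalized regression matrix. The same eigenmodes and the same critical tradeoff parameters appear when Rényi or Jeffreys information replaces Shannon information. We ask which other correlation measures share these two features, working throughout with noisy linear encoders. The first feature is universal. Every such encoder is matched or outperformed by one eigenmode encoder, simultaneously for all divergences that obey the data processing inequality, and this extends to the conditional IB problem. The proof rests on a comparison theorem: log-majorization of canonical correlations implies Blackwell dominance. The second feature is rigid. We consider smooth increasing functions of smooth $f$-divergences that satisfy a growth condition. Such a measure has the Shannon critical parameters on every stationary branch if and only if, on Gaussian variables, it is proportional to a member of an explicit two-parameter family. This family contains both Rényi and Jeffreys information.

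## I. Information Bottleneck

A useful representation keeps what matters about the data and discards the rest. The information bottleneck (IB) method makes this precise by choosing a stochastic representation $T$ of the data $X$ that predicts a relevance variable $Y$ at a small cost in information [1],

$$\min\nolimits_{Q_{T|X}}\; I(T;X)-\beta I(T;Y).\tag{1}$$

Few instances of this problem can be solved exactly. When $X$ and $Y$ are jointly Gaussian, an optimal encoder adds Gaussian noise to the eigenmodes of the normalized regression matrix $\Sigma_{X|Y}\Sigma_X^{-1}$. The mode with eigenvalue $\lambda_i$ enters the representation at the critical tradeoff parameter $1/(1-\lambda_i)$ [2].

Bottleneck problems can also be posed with other measures of dependence, notably those based on $f$-divergences [3, 4]. Ngampruetikorn and Schwab treated Gaussian variables with Rényi and Jeffreys information [5]. They solved the first-order condition for noisy linear encoders with a diagonal ansatz, and found the eigenmodes and critical parameters of the Shannon problem in both cases. Their calculation uses closed formulas that split into a sum over modes. Measures such as total variation and Jensen–Shannon divergence do not split in this way. It is therefore unclear whether the agreement reflects Gaussian variables or the particular divergences chosen.

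In this work we show that the answer differs for the two features. Among noisy linear encoders, eigenmode encoders are optimal for every divergence that obeys the data processing inequality (Theorem 2). The critical parameters, defined through the first-order condition, are special. Within a broad class of smooth measures, they take their Shannon values only for a two-parameter family that joins the Rényi and Jeffreys cases (Theorem 3).

Our main tool is a comparison theorem for Gaussian distributions (Theorem 1). Ali and Silvey showed that an $f$-divergence between centered Gaussians depends only on the eigenvalues of the covariance ratio, and grows as any one of them moves away from one [6]; see also Refs [7, 8]. Together with eigenvalue interlacing, this settles the choice of noiseless projections for Gaussian classification [9]. Noisy encoders require us to compare spectra in which one eigenvalue moves away from one while another moves toward it. Majorization is a familiar tool for such comparisons in transceiver design [10] and for weighted sums of gamma variables [11]. We show that it orders the Gaussian testing problems themselves, and hence all divergences at once.

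## II. Divergence-based correlation measures

By a *divergence* we mean any function $\mathcal D(P\|Q)\in[0,\infty]$ of two distributions on a Euclidean space that cannot increase when the same Markov kernel is applied to both. Examples include all $f$-divergences and the Rényi divergences of all positive orders. Each divergence defines a correlation measure and its conditional version,

$$\Omega(U;V)=\mathcal D(P_{UV}\|P_U\otimes P_V),\qquad \Omega(U;V|Y)=\mathcal D(P_{UVY}\|P_{U|Y}P_{V|Y}P_Y).\tag{2}$$

We write $(P,Q)\succeq(P',Q')$, and speak of *Blackwell dominance*, if a single Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. In that case $\mathcal D(P\|Q)\ge\mathcal D(P'\|Q')$ for every divergence. Two pairs are *equivalent* if each dominates the other. Invertible changes of variables preserve equivalence. So does adding or removing an independent coordinate that has the same law under $P$ and $Q$.

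### A. Gaussian variables

For $v\in(0,\infty)^n$, let $\mathcal G(v)$ denote the pair $(N(0,\operatorname{diag}v),N(0,\mathbf I))$.

Let $U$ and $V$ be jointly Gaussian with nonsingular covariance and canonical correlations $c_i$. In canonical coordinates, the variables $(U_i\pm V_i)/\sqrt2$ are independent. Their variances are $1\pm c_i$ under $P_{UV}$ and one under $P_U\otimes P_V$. The pair $(P_{UV},P_U\otimes P_V)$ is thus equivalent to $\mathcal G(1+c,1-c)$, and we may write

$$\Omega(U;V)=\Omega[a],\qquad a_i=c_i^2\in[0,1).\tag{3}$$

The function $\Omega[a]$ is symmetric and ignores zero entries.

For nonnegative vectors, we write $x'\prec_w x$ if, for every $k$, the sum of the $k$ largest entries of $x'$ is at most that of $x$. We write $x'\prec_{w\log}x$ for the same condition with products in place of sums. Shorter vectors are padded with zeros, and $x_\pm=\max(\pm x,0)$ entrywise.

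**Theorem 1.**

(i) *If $(\ln v')_+\prec_w(\ln v)_+$ and $(\ln v')_-\prec_w(\ln v)_-$, then $\mathcal G(v)\succeq\mathcal G(v')$.*

(ii) *If the squared canonical correlations of two Gaussian pairs satisfy $a'\prec_{w\log}a$, then the independence testing problem of the unprimed pair Blackwell-dominates that of the primed pair. In particular, $\Omega[a']\le\Omega[a]$ for every divergence.*

We give the proof in Appendix A. The idea is that a rotation turns extra spread among the variances into a shift of a conditional mean, and such a shift can only make two distributions easier to distinguish.

## III. Eigenmode encoders for Gaussian variables

Let $X\in\mathbb R^d$ and $Y$ be jointly Gaussian with nonsingular covariance. We choose coordinates in which $X$ is centered and

$$\Sigma_X=\mathbf I,\qquad \Sigma_{X|Y}=\Lambda=\operatorname{diag}(\lambda_i),\qquad 0<\lambda_1\le\dots\le\lambda_d\le1.\tag{4}$$

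The coordinates $X_i$ are then the eigenmodes of the normalized regression matrix. We set $s_i=1-\lambda_i$ and $S=\operatorname{diag}(s_i)$.

A *noisy linear encoder* is $T=AX+\xi$, where $T$ has any finite dimension and $\xi$ is independent Gaussian noise with nonsingular covariance. We may take this covariance to be $\mathbf I$. An *eigenmode encoder* has $A=\operatorname{diag}(\sqrt{u_i})$ with $u_i\ge0$. In terms of the weights $a_i=u_i/(1+u_i)$, it satisfies

$$\Omega(T;X)=\Omega[a],\qquad\Omega(T;Y)=\Omega[sa],\tag{5}$$

where $sa$ has entries $s_ia_i$.

**Theorem 2.** *For every noisy linear encoder $T$ there are eigenmode encoders $T^\circ$ and $T^\bullet$ such that the following statements hold for all divergences simultaneously.*

(a) *$\Omega(T^\circ;X)=\Omega(T;X)$ and $\Omega(T^\circ;Y)\ge\Omega(T;Y)$. The weights of $T^\circ$ satisfy $a_1\ge\dots\ge a_d$.*

(b) *$\Omega(T^\bullet;Y)=\Omega(T;Y)$, while $\Omega(T^\bullet;X)\le\Omega(T;X)$ and $\Omega(T^\bullet;X|Y)\le\Omega(T;X|Y)$.*

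*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The Gelfand–Naimark inequality [12, Thm III.4.5] states that, for square matrices $M,N$ and indices $i_1<\dots<i_k$,

$$\prod_{j=1}^k\sigma_{i_j}(MN)\le\prod_{j=1}^k\sigma_j(M)\,\sigma_{i_j}(N).\tag{6}$$

Define $K=[A^{\mathsf T}(\mathbf I+AA^{\mathsf T})^{-1}A]^{1/2}$, which has norm less than one. Since $\operatorname{Cov}(\mathbb E[X|Y])=S$, the squared canonical correlations of $T$ with $X$ and with $Y$ are, up to zeros,

$$a_i=\sigma_i(K)^2\quad\text{and}\quad b_i=\sigma_i(KS^{1/2})^2.\tag{7}$$

Let $T^\circ$ have weights $a_i$. Taking $i_j=j$ in Eq (6) gives $b\prec_{w\log}sa$. Part (a) now follows from Theorem 1.

Let $T^\bullet$ have weights $a_i^\bullet=b_i/s_i$, with $a_i^\bullet=0$ when $s_i=0$, in which case $b_i=0$. Applying Eq (6) to arbitrary sets of indices gives $a^\bullet\prec_{w\log}a$. In particular, $a_i^\bullet<1$. We also have $sa^\bullet=b$. Theorem 1 therefore gives the first two claims of part (b).

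For the last claim, subtract from $T$ and $X$ their conditional means given $Y$. The residuals are independent of $Y$ under both distributions in Eq (2). Hence $\Omega(T;X|Y)$ is the correlation measure of the residuals. Their canonical correlations are $\sigma_i(K_0)$, where

$$K_0=[B^{\mathsf T}(\mathbf I+BB^{\mathsf T})^{-1}B]^{1/2},\qquad B=A\Lambda^{1/2}.$$

With $\Gamma=(S\Lambda^{-1})^{1/2}$, we have $\Sigma_{T|Y}=\mathbf I+BB^{\mathsf T}$ and $\Sigma_T-\Sigma_{T|Y}=B\Gamma^2B^{\mathsf T}$. The numbers $b_i/(1-b_i)$ are the eigenvalues of $\Sigma_{T|Y}^{-1}(\Sigma_T-\Sigma_{T|Y})$, again up to zeros, so

$$b_i/(1-b_i)=\sigma_i(K_0\Gamma)^2.\tag{8}$$

The same relation holds mode by mode for $T^\bullet$, which has the same $b_i$. Its conditional canonical correlations are therefore $\sigma_i(K_0\Gamma)/\sigma_i(\Gamma)$ when $s_i>0$, and zero otherwise. By Eq (6), this vector is weakly log-majorized by $\sigma(K_0)$. Theorem 1 completes the proof. ∎

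The two terms of the IB loss may even use different divergences. Whenever $\Omega_2(X;Y)<\infty$, part (a) gives

$$\inf_{T\ \text{noisy linear}}\big\{\Omega_1(T;X)-\beta\Omega_2(T;Y)\big\}=\inf_{1>a_1\ge\dots\ge a_d\ge0}\big\{\Omega_1[a]-\beta\Omega_2[sa]\big\}.\tag{9}$$

This covers Rényi informations of unequal orders. Part (b) reduces the conditional IB problem, raised at the end of Ref [5], to eigenmode encoders as well. It does so without a chain rule.

Entrywise monotonicity of $\Omega[a]$ would not be enough for these conclusions. Take $d=2$ and $s_1>s_2>0$. Let $K^2$ have eigenvalues $a_1>a_2>0$ and eigenvectors that do not lie along the axes. Then $b_1b_2=a_1a_2s_1s_2$, while $b_1+b_2$ lies strictly between $a_1s_2+a_2s_1$ and $a_1s_1+a_2s_2$. It follows that $b_2>a_2s_2$ and $b_1>\max(a_1s_2,a_2s_1)$. Neither way of assigning the two weights to the two modes dominates $b$ entrywise.

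### A. Mixtures of Rényi informations

Equation (9) can be solved completely for a class that includes both cases of Ref [5]. Let $I_q$ be the measure in Eq (2) built from the Rényi divergence of order $q$. With $\bar q=1-q$, it is given by [5]

$$I_q[a]=\sum_i\Big[-\frac12\ln(1-a_i)+\frac1{2\bar q}\ln(1-\bar q^2a_i)\Big].\tag{10}$$

As $q\to0$, the ratio $I_q/q$ tends to the lautum information $\bar I(U;V)=\operatorname{KL}(P_U\otimes P_V\|P_{UV})$ [13]. Jeffreys information is $(I+\bar I)/2$.

Consider $\Omega=\int(I_q/q)\,m(dq)$ for a probability measure $m$ on $[0,2]$. Then $\Omega[a]=\sum_i\phi(a_i)$, where

$$\phi'(x)=\frac12\sum_{k\ge0}\gamma_kx^k,\qquad\gamma_k=\int(1+\bar q+\dots+\bar q^{2k})\,m(dq)\in[\tfrac12,2k+1].\tag{11}$$

The loss of one mode is $\phi(x)-\beta\phi(sx)$. Its derivative has the sign of $1-\beta r(x)$, where $r(x)=s\phi'(sx)/\phi'(x)$.

The function $r(x)$ is the mean of $s^{k+1}$ under probabilities proportional to $\gamma_kx^k$. For $0<s<1$ and $0<x<1$, we therefore have $xr'(x)=\operatorname{Cov}(k,s^{k+1})<0$. Moreover $r(0)=s$, and $r(x)\to0$ as $x\to1$ because $\phi'(x)$ diverges.

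The loss of each mode thus has a unique minimizer. It is zero when $\beta(1-\lambda_i)\le1$, and otherwise it is the root of $\beta r(x)=1$. By Theorem 2, these weights are optimal among all noisy linear encoders. In particular, the stationary points found in Ref [5] for Jeffreys information, and for Rényi information with $0<q\le2$, are global optima within that class.

## IV. Critical tradeoff parameters

We now ask which measures have the critical parameters $1/(1-\lambda_i)$. Rescaling a divergence nonlinearly changes the meaning of $\beta$, and Rényi divergence is itself a rescaled $f$-divergence. We therefore allow such rescalings.

We call $\Omega$ *regular* if it is built from $\mathcal D=h(D_f)$, where $D_f(P\|Q)=\mathbb E_Qf(dP/dQ)$ and the following conditions hold.

- The function $f$ is twice continuously differentiable on $(0,\infty)$, with $f(1)=0$ and $0<t^2f''(t)\le C(1+t^2)$ for some constant $C$.
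- The function $h$ is increasing, with $h(0)=0$. It is continuously differentiable with $h'>0$ on the interval of finite values that $D_f$ takes on pairs of nonsingular Gaussians.

This class contains Rényi information with $0<q\le2$, as well as the Jeffreys, lautum, $\chi^2$, squared Hellinger and Jensen–Shannon measures.

For a regular measure, $\Omega[a]$ is finite and continuously differentiable on $[0,1)^d$ (Appendix B). The marginal information of a new mode is

$$\kappa[a]\equiv\partial_\epsilon\Omega[a,\epsilon]\big|_{\epsilon=0}=\tfrac12h'(D_f)\,\mathbb E_Q\big[(dP/dQ)^2f''(dP/dQ)\big]>0.\tag{12}$$

Here $P$ and $Q$ are the joint and product distributions associated with $a$.

Suppose that the active weights $a\in(0,1)^d$ are *stationary*, that is, they satisfy the first-order condition

$$(\partial_i\Omega)[a]=\beta s_i\,(\partial_i\Omega)[sa]\qquad\text{for all }i.\tag{13}$$

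Consider a further mode with eigenvalue $\lambda_*$ and weight zero. The derivative of the loss with respect to its weight is $\kappa[a]-\beta(1-\lambda_*)\kappa[sa]$. This mode becomes marginal, as it must at a continuous transition, when

$$\beta(1-\lambda_*)=\kappa[a]/\kappa[sa].\tag{14}$$

For the first mode to enter, the right-hand side equals one for every regular measure. Later modes generally feel the ones that are already active.

We say that $\Omega$ has *universal critical parameters* if the right-hand side of Eq (14) equals one for all $d$, all $s\in[0,1)^d$, all $\beta>1$ and all stationary $a$. Like the derivation in Ref [5], this definition refers to the first-order condition. It includes stationary points that are not global minima.

**Theorem 3.** *For a regular measure $\Omega$, the following are equivalent.*

(i) *$\Omega$ has universal critical parameters.*

(ii) *$\kappa[a]$ is the same for all finite vectors $a$.*

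(iii) *On Gaussian variables, $\Omega$ is a positive multiple of*

$$\Omega_{q,\theta}=\frac1{q(q-1)}\ln\Big[\theta\,e^{(q-1)I_q}+(1-\theta)\,e^{-qI_{1-q}}\Big],\tag{15}$$

*where either $\frac12\le q\le1$ and $0\le\theta\le1$, or $1<q\le2$ and $\theta=1$. At $q=1$ we use the limit $\Omega_{1,\theta}=\theta I+(1-\theta)\bar I$.*

The edges $\theta=1$ and $\theta=0$ give the Rényi informations $I_q/q$ and $I_{1-q}/(1-q)$. The point $(q,\theta)=(1,\frac12)$ gives Jeffreys information. Every member of the family is regular. For $q\ne1$ it is obtained from $t^2f''(t)=\theta t^q+(1-\theta)t^{1-q}$ and a logarithmic $h$.

*Proof.* Clearly (ii) implies (i). For the converse, fix $a\in(0,1)^d$. Choose $\delta\in(0,1)$ so that $(\partial_i\Omega)[sa]\ge\kappa[0]/2$ for all $i$ and all $s\in[0,\delta]^d$. Theorem 1 gives $\partial_i\Omega\ge0$. For large $\beta$, the continuous map

$$s\mapsto\left(\frac{(\partial_i\Omega)[a]}{\beta\,(\partial_i\Omega)[sa]}\right)_{i=1}^d$$

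therefore sends $[0,\delta]^d$ into itself. By Brouwer's theorem it has a fixed point, and this point satisfies $s=O(1/\beta)$. The weights $a$ are stationary for that spectrum, so (i) gives $\kappa[a]=\kappa[sa]$. Letting $\beta\to\infty$ yields $\kappa[a]=\kappa[0]$.

Next assume (iii). By Eq (10), adding a mode of weight $\epsilon$ multiplies each exponential in Eq (15) by the same factor to first order, namely $1+q(q-1)\epsilon/2$. At $q=1$, it adds $\epsilon/2$ to both $I$ and $\bar I$ to first order. Hence $\Omega_{q,\theta}$ has $\kappa=1/2$, and (ii) holds.

We prove that (ii) implies (iii) in Appendix C. ∎

Three examples show how universality can fail.

For the $\chi^2$ measure, $\Omega=e^{2I}-1$ on Gaussian variables, and $\kappa=1+\Omega$. The right-hand side of Eq (14) exceeds one, so later modes are delayed.

For the squared Hellinger measure, $\Omega=1-e^{-I_{1/2}/2}$, and $\kappa$ is proportional to $1-\Omega$. Later modes become marginal early. In both of these examples, a logarithmic rescaling restores universality.

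For the Jensen–Shannon measure, no admissible rescaling does so. Appendix C shows that universality forces $e^\ell f''(e^\ell)$ to extend to an entire function of $\ell$. In the Jensen–Shannon case this function is $1/[2(1+e^\ell)]$, which has poles.

## V. Discussion & Conclusion

The two features shared by the Shannon, Rényi and Jeffreys solutions have different origins. The eigenmodes follow from the data processing inequality and Gaussian geometry alone. Among noisy linear encoders, the choice of divergence affects only how much weight each mode receives.

Blackwell dominance also gives this result an operational meaning, since it is preserved under independent repetitions. Consider testing the joint law of the representation and $Y$ against the product of its marginals. At every sample size and significance level, the best test based on $T^\circ$ is at least as powerful as the best test based on $T$.

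The critical parameters reflect a different property: a weak new mode must add the same information whatever has already been encoded. Additivity over independent components is sufficient for this. For bounded likelihood ratios, Mu, Pomatto, Strack and Tamuz characterized the additive divergences as mixtures of Rényi divergences [14]. Theorem 3 assumes no additivity and uses only Gaussian variables. It shows that additivity is not necessary, since $\Omega_{q,\theta}$ is not additive for $\frac12<q<1$ and $0<\theta<1$.

Our results have two limitations. First, they concern noisy linear encoders, and we make no claim that these are optimal among all encoders for a general divergence. Second, Theorem 3 locates the points at which modes become marginal. For Rényi mixtures these are the transitions of the global optimum (Sec. III A). For the nonadditive members of Eq (15), we have not excluded discontinuous transitions of the global optimum.

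## Appendix A: Comparison of Gaussian pairs

Here we prove Theorem 1. For distributions with densities $p$ and $q$, let

$$E_\gamma(P\|Q)=\int(p-\gamma q)_+=\sup_{\mathcal S}\,[P(\mathcal S)-\gamma Q(\mathcal S)].$$

Blackwell's theorem for two hypotheses states that $(P,Q)\succeq(P',Q')$ if and only if $E_\gamma(P\|Q)\ge E_\gamma(P'\|Q')$ for all $\gamma>0$ [15].

The argument combines three classical ideas: triangular matrices with prescribed singular values [16], Anderson's inequality [17], and the comparison of experiments one conditional step at a time, as in Ref [18].

*Step 1: shifting the mean.* For all real $\mu$ and all $v,\gamma>0$,

$$E_\gamma(N(\mu,v)\|N(0,1))\ge E_\gamma(N(0,v)\|N(0,1)).\tag{A1}$$

We use the fact that a centered interval has at least as much mass under a centered Gaussian as any translate of that interval.

If $v\ge1$, the supremum on the right is attained by a set $\{|z|>t\}$ with $t\in[0,\infty]$. The same set has at least as much mass under $N(\mu,v)$ as under $N(0,v)$.

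If $v<1$, the supremum is attained by a set $\{|z|<t\}$. On the left we use its translate $\{|z-\mu|<t\}$. This leaves the first probability unchanged and does not increase the second. Equation (A1) follows in both cases.

*Step 2: bringing two variances together.* Suppose that $v$ and $v'$ agree outside the first two coordinates, that $v_1v_2=v_1'v_2'$, and that $v_1'$ and $v_2'$ lie between $v_1$ and $v_2$. Then $\eta^2=v_1+v_2-v_1'-v_2'$ is nonnegative. Set

$$R=\begin{pmatrix}\sqrt{v_1'}&0\\ \eta&\sqrt{v_2'}\end{pmatrix}.$$

The matrix $RR^{\mathsf T}$ has trace $v_1+v_2$ and determinant $v_1v_2$. Its eigenvalues are therefore $v_1$ and $v_2$. Rotating the first two coordinates of $\mathcal G(v)$ leaves $Q=N(0,\mathbf I)$ unchanged and gives these coordinates covariance $RR^{\mathsf T}$ under $P$.

Let $y$ collect all coordinates other than $z_2$. Its densities $p(y)$ and $q(y)$ are now the same as in $\mathcal G(v')$. Under $P$, the conditional law of $z_2$ is $N(\mu(y),v_2')$, with $\mu(y)=\eta z_1/\sqrt{v_1'}$. Thus

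$$E_\gamma(P\|Q)=\int dy\;p(y)\,E_{\gamma q(y)/p(y)}\big(N(\mu(y),v_2')\,\|\,N(0,1)\big).\tag{A2}$$

By Eq (A1), setting $\mu(y)=0$ cannot increase the integral. The result of doing so is $E_\gamma$ for $\mathcal G(v')$. Hence $\mathcal G(v)\succeq\mathcal G(v')$.

*Step 3: moving one variance toward one.* For $\alpha\in[0,1]$ and standard Gaussian $\xi$, the kernel $z\mapsto\sqrt\alpha\,z+\sqrt{1-\alpha}\,\xi$ preserves $N(0,1)$. It maps $N(0,v)$ to $N(0,1+\alpha(v-1))$.

*Proof of (i).* Coordinates with variance one carry no information. Therefore $\mathcal G(v)$ is equivalent to the product of $\mathcal G(\max(v,1))$ and $\mathcal G(\min(v,1))$. We treat the two factors separately.

If $x'\prec_wx$, there is a vector $y\ge x'$ that is majorized by $x$. Up to a permutation, $y$ is obtained from $x$ by finitely many transfers. Each transfer replaces two entries by two intermediate values with the same sum [19, 5.A.9 and 2.B.1].

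Apply this with $x=(\ln v)_+$ and $x'=(\ln v')_+$ for the first factor, and with the negative parts for the second. Step 2 implements each transfer, and Step 3 implements the passage from $y$ to $x'$.

*Proof of (ii).* The hypothesis is equivalent to $c'\prec_{w\log}c$. The functions $\ln(1+e^x)$ and $-\ln(1-e^x)$ are increasing and convex for $x<0$, and such functions preserve weak majorization [19, 5.A.2]. We apply this fact to the logarithms of the $k$ largest entries, where $k$ is the number of nonzero entries of $c'$. The remaining entries contribute zero on the primed side and nonnegative amounts on the other. We obtain

$$\ln(1+c')\prec_w\ln(1+c),\qquad-\ln(1-c')\prec_w-\ln(1-c).$$

Part (i) now gives $\mathcal G(1+c,1-c)\succeq\mathcal G(1+c',1-c')$. ∎

## Appendix B: Regular measures for Gaussian variables

Under the joint distribution, the log-likelihood ratio of $\mathcal G(1+c,1-c)$ has the law of

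$$L_a=\sum_i\Big[\sqrt{a_i}\,Z_iZ_i'-\tfrac12\ln(1-a_i)\Big],$$

where all $Z_i$ and $Z_i'$ are independent standard Gaussians. For $t^2\max_ia_i<1$, its moment generating function $M_a(t)=\mathbb Ee^{tL_a}$ satisfies

$$\ln M_a(t)=\sum_i\sum_{k\ge1}\frac{a_i^k}{2k}\,(t+t^{2k}).\tag{B1}$$

In particular, $M_a(q-1)=e^{(q-1)I_q}$ and $M_a(-1)=1$.

Define

$$g(\ell)=e^{-\ell}f(e^\ell),\qquad\mathcal A=\partial_\ell^2+\partial_\ell,\qquad w=\mathcal Ag=e^\ell f''(e^\ell).\tag{B2}$$

Then $D_f=\mathbb Eg(L_a)$. Regularity gives $0<w\le2C\cosh\ell$. Integrating the bound on $f''$ shows that $g$, $g'$ and $g''$ are $O((1+|\ell|)e^{|\ell|})$.

On each compact subset of $[0,1)^d$, Eq (B1) bounds $\mathbb Ee^{(1+\eta)|L_a|}$ for some $\eta>0$. The integrands below are therefore uniformly integrable there.

Given the $Z_i$, the variable $L_a$ is Gaussian with variance $\sum_ia_iZ_i^2$. Differentiating its conditional mean and variance gives

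$$\partial_iD_f=\tfrac12\,\mathbb E[Z_i^2g''(L_a)]+\frac{\mathbb Eg'(L_a)}{2(1-a_i)}.\tag{B3}$$

This expression is continuous on $[0,1)^d$. At $a_i=0$, the variable $Z_i$ is independent of $L_a$, and Eq (B3) reduces to $\frac12\mathbb Ew(L_a)$. Hence $\kappa[a]=\frac12h'(D_f)\,\mathbb Ew(L_a)$, which is Eq (12).

## Appendix C: Measures with universal critical parameters

Here we prove that (ii) implies (iii) in Theorem 3. We multiply $h$ by a constant so that $\kappa=1/2$. Then, for all $a$,

$$h'\big(\mathbb Eg(L_a)\big)\,\mathbb Ew(L_a)=1.\tag{C1}$$

*Step 1: adding many weak modes.* Let $N_\tau\sim N(\tau,2\tau)$, which is the law of the log-likelihood ratio for a Gaussian mean shift. Define

$$g_\tau(\ell)=\mathbb Eg(\ell+N_\tau),\qquad w_\tau(\ell)=\mathbb Ew(\ell+N_\tau).$$

For $\tau>0$, these functions are entire in $\ell$ and satisfy

$$\partial_\tau g_\tau=\mathcal Ag_\tau=w_\tau,\qquad\partial_\tau w_\tau=\mathcal Aw_\tau.$$

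On the real line, all derivatives of $w_\tau$ are $O(e^{|\ell|})$, and all derivatives of $g_\tau$ are $O((1+|\ell|)e^{|\ell|})$. These bounds are locally uniform in $\tau>0$, and they justify the differentiations under expectations below.

Append to $a$ a total of $n$ modes, each of weight $2\tau/n$. By Eq (B1), their moment generating function converges to $e^{\tau t(t+1)}$ for every real $t$. This is the moment generating function of $N_\tau$. We thus have convergence in law together with uniform integrability, and Eq (C1) passes to the limit:

$$\partial_\tau\,h\big(\mathbb Eg_\tau(L_a)\big)=h'\big(\mathbb Eg_\tau(L_a)\big)\,\mathbb Ew_\tau(L_a)=1.$$

It follows that $h(\mathbb Eg_\tau(L_a))=\tau+\Omega[a]$. Taking $a=0$ shows that $H(\tau)=g_\tau(0)$ satisfies $h(H(\tau))=\tau$. Since $h$ is injective,

$$\mathbb Eg_\tau(L_a)=H(\tau+\Omega[a])\qquad\text{for all }a\text{ and all }\tau\ge0.\tag{C2}$$

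*Step 2: expanding in one mode.* For a single mode of weight $\epsilon$, Eq (B1) gives

$$M_\epsilon(t)\,e^{-\epsilon t(t+1)/2}=1+\frac{\epsilon^2}4(t+t^4)+\frac{\epsilon^3}6(t+t^6)+O(\epsilon^4).$$

Fix $\tau>0$. We expand $g_{\tau-\epsilon/2}$ to seventh order in $\ell$ and use $\mathbb E[L_\epsilon^8e^{2|L_\epsilon|}]=O(\epsilon^4)$ to bound the remainder. We then expand in the time argument using $\partial_\tau=\mathcal A$. The result is the preceding series with $t$ replaced by $\partial_\ell$,

$$\mathbb Eg_{\tau-\epsilon/2}(L_\epsilon)=H(\tau)+\frac{\epsilon^2}4(\partial_\ell+\partial_\ell^4)g_\tau(0)+\frac{\epsilon^3}6(\partial_\ell+\partial_\ell^6)g_\tau(0)+O(\epsilon^4).\tag{C3}$$

By Eq (C2), the left-hand side equals $H(\tau+\delta)$, where $\delta=\Omega[\epsilon]-\epsilon/2$ does not depend on $\tau$. Since $H'(\tau)=w_\tau(0)>0$, we have $\delta=O(\epsilon^2)$ and

$$H(\tau+\delta)=H(\tau)+H'(\tau)\,\delta+O(\epsilon^4).$$

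The coefficients of $\epsilon^2$ and $\epsilon^3$ in Eq (C3) are therefore constant multiples of $H'(\tau)$, with constants independent of $\tau$.

With $z=t^2+t$, we have the polynomial identities

$$t+t^4=z\,(z+1-2t),\qquad t+t^6=z\,[z^2+3z+1-(3z+4)t].$$

Set $U(\tau)=w_\tau(0)$ and $V(\tau)=\partial_\ell w_\tau(0)$. Substituting $\partial_\ell$ for $t$ turns $z$ into $\mathcal A$, which acts as $\partial_\tau$. We conclude that, for some real constants $k_2$ and $k_3$,

$$\begin{aligned}(\partial_\tau+1)U-2V&=k_2U,\\ (\partial_\tau^2+3\partial_\tau+1)U-(3\partial_\tau+4)V&=k_3U.\end{aligned}\tag{C4}$$

*Step 3: a differential equation for $w_\tau$.* Eliminating $V$ from Eq (C4) gives $\Pi(\partial_\tau)U=0$, where

$$\Pi(z)=(3z+4)(z+1-k_2)-2(z^2+3z+1-k_3)$$

is a monic real quadratic. The first line of Eq (C4) then gives $\Pi(\partial_\tau)V=0$.

The function $y_\tau=\Pi(\partial_\tau)w_\tau$ solves $\partial_\ell^2y_\tau=\partial_\tau y_\tau-\partial_\ell y_\tau$. Its value and first derivative at $\ell=0$ vanish for all $\tau>0$. By induction, so do all its $\ell$-derivatives there. Since $y_\tau$ is entire,

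$$\Pi(\partial_\tau)\,w_\tau(\ell)=0\qquad\text{for all }\ell\text{ and all }\tau>0.\tag{C5}$$

Solving this equation backward to $\tau=0$ expresses $w$ as a linear combination of $w_\tau$ and $\partial_\tau w_\tau$ at $\tau=1$. Thus $w$ is entire, as claimed in Sec. IV.

*Step 4: extracting a nonnegative eigenfunction.* The solution $U$ is positive for all $\tau>0$, so $\Pi$ has real roots $z_1\ge z_2$. By Eq (C5),

$$(\partial_\tau-z_2)w_\tau=e^{z_1\tau}\psi_1(\ell)$$

for some function $\psi_1$. Integration gives

$$e^{-z_2\tau}w_\tau=w+\psi_1\int_0^\tau e^{(z_1-z_2)\sigma}d\sigma.$$

The left-hand side is positive and the integral diverges as $\tau\to\infty$. Hence $\psi_1\ge0$.

If $\psi_1\not\equiv0$, set $\psi=\psi_1$, $z=z_1$ and $\Pi_0(x)=x-z_2$. Otherwise, set $\psi=w$, $z=z_2$ and $\Pi_0=1$. In both cases,

$$\Pi_0(\partial_\tau)w_\tau=e^{z\tau}\psi,\qquad\psi\ge0,\quad\psi\not\equiv0,\quad\psi=O(e^{|\ell|}).\tag{C6}$$

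The left-hand side satisfies $\partial_\tau=\mathcal A$, so $\psi''+\psi'=z\psi$. A nonzero, nonnegative solution on the whole line requires $z\ge-1/4$. We may thus write $z=q(q-1)$ with $q\ge1/2$, and

$$\psi(\ell)=\psi(0)\big[\theta e^{(q-1)\ell}+(1-\theta)e^{-q\ell}\big],\qquad\psi(0)>0,\quad0\le\theta\le1.\tag{C7}$$

At $q=1/2$, nonnegativity excludes the additional solution $\ell e^{-\ell/2}$. If $q>1$, the growth bound in Eq (C6) forces $\theta=1$ and $q\le2$.

*Step 5: identifying $\Omega$.* Apply $\partial_\tau\Pi_0(\partial_\tau)$ to Eq (C2). By Eq (C6),

$$\mathbb E\psi(L_a)=\psi(0)\,e^{z\,\Omega[a]}.$$

For $q\ne1$, substituting Eq (C7) gives

$$e^{q(q-1)\Omega[a]}=\theta M_a(q-1)+(1-\theta)M_a(-q),$$

which is Eq (15).

For $q=1$ we have $z=0$. Fix $\tau>0$ and set $\tilde g=\Pi_0(\partial_\tau)g_\tau$. Then $\mathcal A\tilde g=\psi$, so

$$\tilde g(\ell)=\psi(0)\big[\theta\ell-(1-\theta)\ell e^{-\ell}\big]+C_1+C_2e^{-\ell}$$

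for some constants $C_1$ and $C_2$. By Eq (C6), the function $\Pi_0(\partial_\tau)H$ has constant slope $\psi(0)$. Applying $\Pi_0(\partial_\tau)$ to Eq (C2) therefore gives

$$\mathbb E\tilde g(L_a)-\tilde g(0)=\psi(0)\,\Omega[a].$$

Finally, $\mathbb EL_a=I$, $-\mathbb E[L_ae^{-L_a}]=\bar I$ and $\mathbb Ee^{-L_a}=1$. Hence $\Omega=\theta I+(1-\theta)\bar I$. ∎
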